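# Dividing the Gaussian Strong Threshold by the Number of Antennas for Sparse Channels in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**—Grant-free random access requires joint activity detection and channel estimation (JADCE) for $s$ active devices out of $N$. We study the signature length needed when one Gaussian signature matrix must work for every activity pattern and every channel matrix in a class. The number $M$ of antennas is fixed, and $s$ and $N/s$ are large. We develop two structures that run unfolded proximal iterations on several linear combinations of the antennas. Both need only $(e+\delta)s\ln(N/s)/M$ complex symbols, for any $\delta>0$. The first is stable under noise and converges linearly whenever the channel directions are not concentrated near a hyperplane. The second runs in polynomial time and, without noise, exactly recovers every channel matrix in general position, however ill-conditioned. We also prove that $e/M$ is the best constant for noise-tolerant receivers when $s/N$ is a small constant. This converse is unconditional for receivers that use $o(N)$ products with the signature matrix. It extends to all polynomial-time receivers under a published conjecture on the negatively spiked Wishart model.

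## I. Introduction

In massive machine-type communications, a few of many devices transmit their signatures without first obtaining a grant. The base station (BS) must identify them and estimate their channels, which amounts to recovering a row-sparse matrix. Signatures are assigned once, while activity and propagation keep changing. It is therefore natural to ask for a *uniform* guarantee, in which one signature matrix serves all admissible inputs.

Deep unfolding turns iterative recovery methods into networks [1], [2]. The authors in [3] unfolded a proximal method with the minimax concave penalty (MCP) for multi-antenna JADCE. They proved a uniform no-false-positive property and linear convergence. Their convergence proof requires $\phi(s\sqrt M+s-1)<1$ for a coherence parameter $\phi$. For a signature length $L\le N/2$, this forces $L$ to be at least of order $Ms^2$, so the guarantee deteriorates as antennas are added.

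For one real measurement vector, the authors in [4] showed that $\ell_1$ minimization recovers all $s$-sparse vectors from about $2e\,s\ln(N/s)$ Gaussian measurements when $N/s$ is large. This is the strong threshold. Additional vectors help when the signal is fixed in advance or random [5], [6]. In the uniform setting, however, $\ell_{2,1}$ minimization is rank blind: it needs essentially the same null space property as for one vector [7]. Subspace methods solve the case of rank $s$ and improve the recovery conditions at intermediate ranks [7], [8]. The authors in [9] analyzed a non-convex penalty whose global minimizer is correct at rank $s$. None of these results identifies the uniform threshold of efficient receivers for a fixed $M\ge2$.

In this paper, we show that this threshold is $2e\,s\ln(N/s)$ real observations *in total*, in the following sense.

- Above this value, a fixed number of unfolded proximal branches recovers every channel matrix with spread directions, stably and at a linear rate (Theorem 1).
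- Above the same value and without noise, a successive structure recovers every channel matrix in general position, with no false positives. We also give an explicit sufficient length for every degree of linear dependence among the channels (Theorem 2).
- Below this value, for a small constant $s/N$, no receiver using $o(N)$ matrix–vector products tolerates noise uniformly. Under a conjecture from [10], no polynomial-time receiver does (Theorem 3).

The main idea is that, at these lengths, the null space inequality still holds for *isotropic* error matrices. A fixed-point argument then shows that every channel matrix has an antenna combiner for which this weaker inequality suffices.

Several tools are borrowed. The volume estimate follows the method of [11], and the step sizes follow [12]. The isotropic inequality is related to the spherical section property in [9]. The converse uses the centered Bernoulli spike of [10], a truncated second moment as in [13], and the idea of tracking the overlap of queries with a spike [14].

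## II. System Model and Problem Formulation

### A. System Model

Let $\mathbb F=\mathbb C$ and $d=2$, or $\mathbb F=\mathbb R$ and $d=1$. The BS observes
$$Y=SX+Z,\qquad S\in\mathbb F^{L\times N},\quad X\in\mathbb F^{N\times M}.$$
Row $X_i$ is the channel of device $i$ if that device is active, and is zero otherwise. At most $s$ rows are nonzero, and $\operatorname{supp}X$ is their index set. The matrix $S$, with columns $\mathbf s_j$, is *standard Gaussian*: its real coordinates are independent $\mathcal N(0,1)$ variables. We set
$$\ell=\ln(N/s),\qquad L=\Big\lceil \frac{c\,s\ell}{dM}\Big\rceil .\tag{1}$$

We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$ and $\|H\|_{2,1}=\sum_i\|H_i\|$. An unlabelled norm is the Euclidean or operator norm. For an index set $T$, $H_T$ consists of the corresponding rows of $H$, and $S_T$ of the corresponding columns of $S$. Finally,
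$$\mathcal I(t)=\tfrac12(t-1-\ln t).$$

### B. Problem Formulation

We seek the smallest $c$ for which an efficient receiver succeeds on a whole class of matrices $X$. Some restriction is needed, because parallel channels reduce the problem to $M=1$. We use three notions.

- $X$ is in *general position* if any $M$ or fewer of its nonzero rows are linearly independent.
- $X$ has *profile* $\sigma\in(0,1]^M$, where $\sigma_M=1$, if every $r$-dimensional subspace contains at most $\sigma_rs$ of its nonzero rows, for $r=1,\dots,M$.
- $X$ is *$(\omega,\eta)$-spread* if, for every unit vector $q$, at most $\omega s$ nonzero rows satisfy $|X_iq|<\eta\|X_i\|$.

None of these restricts the received powers. Let $\omega_0(\eta)=\mathbb P(|u_1|<\eta)$ for a uniform unit vector $u\in\mathbb F^M$, so that $\omega_0(\eta)\to0$ as $\eta\to0$. By the uniform law of large numbers, independent Rayleigh channels with arbitrary path losses are $(\omega,\eta)$-spread with high probability if $\omega>\omega_0(\eta)$.

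## III. Proposed Unfolding Structures

### A. Combiners and Branches

A *combiner* is an element of
$$\Delta_r=\{Q\in\mathbb F^{r\times r}:Q\succeq0,\ \operatorname{tr}Q=1\}.$$
Since $YQ=S(XQ)+ZQ$, each combiner gives another row-sparse problem.

Given data $Y'\in\mathbb F^{L\times r}$ and a set $J$ of known active devices, a *branch* starts at $V^0=0$ and applies the layers
$$V^{k+1}=P_{\gamma_k,J}\Big(V^k+\gamma_k\lambda\sqrt{s/L}\;\frac{S^*(Y'-SV^k)}{\|Y'-SV^k\|_F}\Big),\tag{2}$$
with $0/0=0$. The proximal operator $P_{\gamma,J}$ leaves the rows in $J$ unchanged and maps every other row $x$ to $(1-\gamma/\|x\|)_+x$. The constant $\lambda$ and the geometric sequence $\gamma_k$ are specified in the Appendix. The branch outputs its last iterate with all but the $s$ longest rows set to zero.

### B. Unfolding Structure I: Combiner Bank

Fix a finite set $\mathcal Q\subset\Delta_M$ of positive definite matrices. For each $Q\in\mathcal Q$, run a $k$-layer branch on $YQ$ with $J=\emptyset$, and call its output $V_Q$. Among the matrices $V_QQ^{-1}$, return the one, $\hat X^k$, with the smallest residual $\|Y-S\hat X^k\|_F$.

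**Theorem 1.** Fix $M$ and $c>2e$. There are constants $\omega,c_1,C_0>0$ and, for each $\eta\in(0,1]$, a set $\mathcal Q$ and a constant $c_2$, all independent of $N$ and $s$, with the following property. Let $s\ge C_0$ and $N/s\ge C_0$, and let $\mu_x$ be a known bound on the row norms. With probability at least $1-e^{-s}$ over $S$,
$$\|\hat X^k-X\|_F\le c_2\Big(\sqrt s\,\mu_x\,e^{-c_1ks/N}+\frac{\|Z\|_F}{\sqrt L}\Big)$$
holds simultaneously for all $k$, all $Z$, and all $(\omega,\eta)$-spread $X$ with at most $s$ nonzero rows, each of norm at most $\mu_x$.

For a fixed activity ratio $s/N$, neither the number of branches nor the convergence rate depends on the number of devices.

### C. Unfolding Structure II: Successive Combiner Bank

The second structure is for $Z=0$ and needs neither $\eta$ nor $\mu_x$. Start with $J=\emptyset$, and let $\Pi_J$ be the projector onto the orthogonal complement of the range of $S_J$. While $\Pi_JY\ne0$, repeat the following steps.

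1. Let $r$ be the rank of $\Pi_JY$. Compute a basis $\tilde Y$ of its range with $\tilde Y^*\tilde Y=LI_r$.
2. For each $Q$ in a Frobenius $\delta$-net of $\Delta_r$, run a branch on $\tilde YQ$ with the set $J$. Here $\delta$ is a small constant times $s^{-1/2}$, and the depth is a large constant times $(N/s)\ln s$.
3. Select the output $V_Q$ that minimizes $\|SV_Q-\tilde YQ\|_F$. Add to $J$ the index of its longest row outside $J$.

Finally, solve $Y=S_JX_J$.

**Theorem 2.** Fix $M$, $c$ and a profile $\sigma$. Suppose that for $r=1,\dots,M$,
$$t_r:=\frac{2M\sigma_r}{cr}\exp\Big(\frac{2M(1-\sigma_r)}{cr}\Big)<1
\quad\text{and}\quad \frac{cr}{M}\,\mathcal I(t_r)>\sigma_r .\tag{3}$$
If $s$ and $N/s$ exceed a constant, then with probability at least $1-e^{-s}$ the following holds for every $X$ with profile $\sigma$. On input $Y=SX$, Structure II never adds an inactive device to $J$, and it returns $X$ exactly. It uses $O(s^{(M^2-1)/2}N^2L\ln s)$ operations in exact arithmetic with square roots.

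In particular, every $c>2e$ suffices for all matrices in general position with at most $s$ nonzero rows.

For the last statement, note that (3) for $r=M$ is equivalent to $c>2e$. For $r<M$, it holds once $\sigma_r$ is small enough, and a matrix in general position has such a profile when $s$ is large.

Condition (3) also allows substantial degeneracy at no cost. For $M=2$ and any $c>2e$, it holds with $\sigma_1=1/3$. Thus as many as $s/3$ channels may be parallel to any one direction.

## IV. Converse Results

Call $X$ *regular* if it has between $s/2$ and $s$ nonzero rows of unit norm, is in general position, is $(\omega,\eta)$-spread, and has $X^*X$ proportional to $I$. For a given $S$, a receiver is *$\nu$-reliable* if
$$\|\hat X-X\|_F\le\|X\|_F/10$$
for every regular $X$ and every $Z$ with $\|Z\|_F\le\nu\sqrt L\|X\|_F$. A receiver may use a random seed, drawn once and independently of $S$.

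The following hypothesis is a special case of [10, Conjecture 10]. It is supported by lower bounds against low-degree polynomials [15].

**Conjecture W.** Fix $\rho,\kappa\in(0,1)$, and let $B/n$ tend to a constant larger than one. Let $b\in\{0,1\}^B$ have independent Bernoulli$(\rho)$ entries, and put $v=(b-\rho\mathbf 1)/\sqrt{\rho(1-\rho)B}$. No randomized polynomial-time test distinguishes, with vanishing error probability, $n$ samples of $\mathcal N(0,I)$ from $n$ samples of $\mathcal N(0,I-\kappa vv^{\mathsf T})$.

**Theorem 3.** Fix $M$, $0<c<2e$, $\nu>0$, and $\omega>\omega_0(\eta)$. For every sufficiently small constant $p>0$, the following statements hold as $N\to\infty$ with $s=\lfloor pN\rfloor$.

(a) There is $a_p>0$ with the following property. Consider any receiver that sees $Y$ and accesses $S$ only through at most $a_pN$ adaptive products of $S$ or $S^*$ with vectors. Even with unlimited computation, it is $\nu$-reliable with probability at most $C/\ln(1/p)+o(1)$, where $C$ does not depend on $p$.

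(b) Under Conjecture W, no polynomial-time receiver is $\nu$-reliable with probability tending to one.

For $c>2e$ and small $\omega$ and $\nu$, Structure I is $\nu$-reliable with $O(1/p)$ products. Hence $2e$ is the exact constant in the product model and, under Conjecture W, in polynomial time. The obstruction is computational: by Lemma 1(i) below, exhaustive search is $\nu$-reliable for any $c>0$ when $\nu$ and $p$ are small.

Part (a) covers the MCP proximal iteration with any preset step sizes, thresholds and non-convexity parameters. Part (b) also covers the three structures of [3], provided their depth is polynomial and their weights are computed from $S$ in polynomial time.

## V. Conclusions

For a fixed number of antennas and sparse activity, uniform noise-tolerant JADCE with spread channels and complex Gaussian signatures has threshold $(e/M)s\ln(N/s)$. The converse is unconditional in the product model and conditional for general polynomial-time receivers. The same length suffices for exact noiseless recovery of all channels in general position.

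The results are asymptotic, and the number of branches grows quickly with $M$. We have not proved a converse for receivers that handle only noiseless data, nor that (3) is necessary for $r<M$.

## Appendix

### A. An Isotropic Null Space Inequality

For $|T|=s$, define
$$\mathcal N_T(H)=\|H_{T^c}\|_{2,1}+\lambda\sqrt{s/L}\,\|SH\|_F ,\qquad m_r=\lfloor\sigma_rs\rfloor .$$

**Lemma 1.** Assume (3). There are constants $a\in(0,1)$, $\beta>1$ and $\lambda\ge1$ such that, for large $s$ and $N/s$, the following hold with probability at least $1-e^{-s}$.

(i) $a\sqrt L\|h\|\le\|Sh\|\le a^{-1}\sqrt L\|h\|$ for all $2s$-sparse $h$. Also, $\|S\|\le a^{-1}\sqrt N$.

(ii) $\mathcal N_T(H)\ge a\sqrt s\|H\|_F$ for all $T$ and all $H$ with at most $M$ columns.

(iii) If $r\le M$, $R\subseteq T$, $|R|=m_r$, and $H\in\mathbb F^{N\times r}$ has $H_R^*H_R$ proportional to $I_r$, then $\mathcal N_T(H)\ge\beta\sqrt{m_r}\|H_R\|_F$.

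Parts (i) and (ii) hold for every $c>0$, without (3).

*Proof.* We use three classical facts in $\mathbb R^n$.

- The standard Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures [16].
- For a symmetric convex body, its volume times the volume of its polar is at most the squared volume of the unit ball (Blaschke–Santaló).
- Among sets of a given volume, a centered ball has the largest Gaussian measure. For $t<1$, the ball of radius $\sqrt{tn}$ has measure at most $e^{-n\mathcal I(t)}$.

Fix $r$, and put $n=dLr$ and $c'=cr/M$, so that $n\ge c's\ell$.

*Claim.* Let $x\in(0,2]$, $y\in[0,1]$, and $t,A>0$. Suppose that $t'=te^{2y/c'}<1$ and $c'\mathcal I(t')>x$. Put $\varrho=\sqrt{tc'rs/2}$. For some $\varepsilon>0$, with probability $1-e^{-\Omega(s\ell)}$, there are no disjoint sets $R,J$ with $|R|\le xs$ and $|J|\le ys+1$, and no $H\in\mathbb F^{N\times r}$, such that
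$$H_R^*H_R=I,\quad\|H_J\|_F\le A,\quad\|H_{(R\cup J)^c}\|_{2,1}\le\varrho,\quad\|SH\|_F\le\varepsilon\sqrt n.\tag{4}$$

Gaussian norm bounds and a union bound show that, with probability $1-e^{-\Omega(s\ell)}$,
$$\max_j\|\mathbf s_j\|\le(1+\varepsilon)\sqrt{dL},\qquad\max_{|K|\le4s}\|S_K\|\le C\sqrt L,\qquad\|S\|\le C\sqrt N.$$
Fix $R$, and condition on columns outside $R$ that satisfy the first bound. Consider the symmetric convex body
$$\mathcal K=\{SV+W:\ V_R=0,\ \|V\|_{2,1}\le\varrho,\ \|W\|_F\le2\varepsilon\sqrt n\}\subset\mathbb F^{L\times r}\cong\mathbb R^n.$$
Its support function at $\Xi$ is $\varrho\max_{j\notin R}\|\mathbf s_j^*\Xi\|+2\varepsilon\sqrt n\|\Xi\|_F$.

Let $\mathcal D$ be the set on which $\|\Xi\|_F\le2\sqrt n$ and $\|\mathbf s_j^*\Xi\|\le(1+\varepsilon)\sqrt{2\ell}\|\mathbf s_j\|$ for all $j\notin R$. For standard Gaussian $\Xi$ and large $\ell$, each column constraint fails with probability at most $e^{-\ell}=s/N$. Hence $\mathcal D$ has measure at least $\frac12(1-s/N)^N\ge e^{-2s}$. Since $n/s$ is large, its volume exceeds that of the ball of radius $(1-\varepsilon)\sqrt n$.

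On $\mathcal D$, the support function is at most $((1+\varepsilon)^2\sqrt t+4\varepsilon)n$. Dividing $\mathcal D$ by this number therefore gives a subset of the polar of $\mathcal K$. By Blaschke–Santaló, $\mathcal K$ has at most the volume of a ball of squared radius $(t+O(\varepsilon))n$.

Now suppose that (4) holds. Approximate $H_R$ by an isometry $H_R'$ and $H_J$ by $H_J'$, using fixed nets of size $e^{O(s)}$, so that $SH$ changes by at most $\varepsilon\sqrt n$. Then
$$S_RH_R'\in\bigcup_{J,H_J'}\big(\mathcal K-S_JH_J').$$
The union has at most $e^{(y+o(1))s\ell}$ members. Its volume is therefore at most that of a ball of squared radius $(t'+O(\varepsilon))n$. It is also independent of the standard Gaussian matrix $S_RH'_R$. Thus the inclusion has probability at most $e^{-n\mathcal I(t'+O(\varepsilon))}$. There are at most $e^{(x+o(1))s\ell}$ pairs $(R,H_R')$, and the claim follows for small $\varepsilon$.

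Apply the claim with $r=1$, $x=2$, $y=0$ and small $t$. It gives
$$\|h_{R^c}\|_1+\sqrt{s/L}\,\|Sh\|\ge a_0\sqrt s\|h_R\|\qquad(|R|\le2s)$$
for a constant $a_0>0$, which completes (i).

Next, let $R$ consist of $T$ and the $s$ largest entries of $h$ outside $T$. Then $\|h_{R^c}\|\le\|h_{T^c}\|_1/\sqrt s$, which gives (ii) for vectors. Applying this to the longest column gives (ii) for matrices. The constant $a$ does not depend on $\lambda\ge1$.

For (iii), condition (3) lets us choose $\beta>1$ so that, for every $r$, the claim applies with
$$x=\sigma_r,\qquad y=1-\sigma_r,\qquad t=2\beta^2\sigma_r/c',\qquad A=\beta\sqrt M/a.$$
Scale a matrix violating (iii) so that $H_R^*H_R=I$. By (ii), $\|H\|_F\le A$. Moreover, $\|H_{T^c}\|_{2,1}\le\varrho$ and $\|SH\|_F\le\beta\sqrt{rL}/\lambda$. For large $\lambda$, this is (4) with $J=T\setminus R$, a contradiction. ∎

In Appendices B–D, we assume that the conclusions of Lemma 1 hold.

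### B. Existence and Convergence of a Good Branch

**Lemma 2.** Let $R\subseteq T$ with $|R|=m_r$ and $|T|=s$, and let $X\in\mathbb F^{N\times r}$ be supported in $R$. There are $Q\in\Delta_r$ and a subgradient $U$ of $\|\cdot\|_{2,1}$ at $XQ$, supported in $\operatorname{supp}X$, such that
$$|\langle U,H\rangle|\le\beta^{-1}\mathcal N_T(H)\quad\text{for all }H.\tag{5}$$

*Proof.* For $\epsilon>0$, let $U(Q)$ have rows $X_iQ/\max(\|X_iQ\|,\epsilon)$. It suffices to find, for each $\epsilon$, a combiner $Q$ for which $U(Q)$ satisfies (5). Any limit point of the pairs $(Q,U(Q))$ as $\epsilon\to0$ then has the stated properties.

Suppose that no such $Q$ exists. Then every $Q$ admits an $H$ with
$$\langle U(Q),H\rangle>\beta^{-1}\mathcal N_T(H).\tag{6}$$
Multiply $H$ on the right by the projector onto the range of $Q$. This preserves the left side and does not increase the right side. We may therefore take $H=FQ$ for some matrix $F$.

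By continuity, the same $F$ works in a neighborhood of $Q$. Take a finite cover of $\Delta_r$ by such neighborhoods, with matrices $F_l$ and a subordinate partition of unity $\varphi_l$. Since $\mathcal N_T$ is convex, the continuous function
$$H(Q)=\sum_l\varphi_l(Q)F_lQ$$
satisfies (6) for every $Q$. In particular, $H(Q)_R\ne0$. Hence
$$\Theta(Q)=\frac{H(Q)_R^*H(Q)_R}{\|H(Q)_R\|_F^2}$$
maps $\Delta_r$ continuously into itself, and $\ker Q\subseteq\ker\Theta(Q)$.

We claim that $\Theta$ takes the value $I/r$. Otherwise, send $Q$ to the point where the ray from $\Theta(Q)$ through $I/r$ leaves $\Delta_r$. This map is continuous, so it has a fixed point $Q$ by Brouwer's theorem. This $Q$ is on the relative boundary and is therefore singular. A nonzero vector in its kernel is also annihilated by $\Theta(Q)$. But $I/r$ is a convex combination of $Q$ and $\Theta(Q)$, which is impossible.

At a point with $\Theta(Q)=I/r$, Lemma 1(iii) gives
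$$\langle U(Q),H(Q)\rangle\le\sqrt{m_r}\|H(Q)_R\|_F\le\beta^{-1}\mathcal N_T(H(Q)),$$
which contradicts (6). ∎

Given an initial radius $D_0$, define the step sizes as follows:
$$\delta_0=\frac{1-1/\beta}2,\qquad\alpha=a\delta_0\sqrt s,\qquad\Gamma=(1+\lambda/a)\sqrt N,\qquad\vartheta=\frac{\alpha^2}{10\Gamma^2},$$
$$D_k=D_0(1-\vartheta/2)^{k/2},\qquad\gamma_k=\vartheta D_k/\alpha.$$

**Lemma 3.** Let $J\subseteq T$, and let $V^\star$ be supported in $T$, with $\|V^\star\|_F\le D_0$ and $\|Y'-SV^\star\|_F\le\epsilon$. Suppose that $g(V)=\|V_{J^c}\|_{2,1}$ has a subgradient $U$ at $V^\star$, supported in $T$, with $|\langle U,H\rangle|\le(1-\delta_0)\mathcal N_T(H)$ for all $H$. Then the output of a $k$-layer branch is within Frobenius distance
$$2D_0e^{-c_1ks/N}+C\epsilon/\sqrt L$$
of $V^\star$, for constants $c_1,C>0$.

*Proof.* Put $f(V)=g(V)+\lambda\sqrt{s/L}\|SV-Y'\|_F$ and $\epsilon'=2\lambda\sqrt{s/L}\,\epsilon$. The subgradient inequality on $T$ and Lemma 1(ii) give
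$$f(V^\star+H)-f(V^\star)\ge\langle U,H\rangle+\mathcal N_T(H)-\epsilon'\ge\alpha\|H\|_F-\epsilon'.\tag{7}$$

A layer has the form $V^{k+1}=V^k-\gamma_k(W+W')$. Here $W$ is a subgradient of the data term at $V^k$, and $W'$ is a subgradient of $g$ at $V^{k+1}$. Since $s\le L$, we have $\|W\|_F+\|W'\|_F\le\Gamma$. As $g$ is $\Gamma$-Lipschitz,
$$\langle W',V^k-V^\star\rangle\ge g(V^k)-g(V^\star)-2\gamma_k\Gamma^2.$$
For $e_k=\|V^k-V^\star\|_F$, it follows that
$$e_{k+1}^2\le e_k^2-2\gamma_k\big(f(V^k)-f(V^\star)\big)+5\gamma_k^2\Gamma^2.$$

We prove by induction that $e_k\le\max(D_k,4\epsilon'/\alpha)$. If $e_k<2\epsilon'/\alpha$, then $e_{k+1}\le e_k+D_k/10\le\max(4\epsilon'/\alpha,D_k/5)$. Otherwise, (7) gives
$$e_{k+1}^2\le e_k^2-\vartheta D_ke_k+\vartheta D_k^2/2.$$
For $e_k\le D_k$, the right side is at most $D_{k+1}^2$ by convexity in $e_k$. For $e_k>D_k$, it is at most $e_k^2$. This completes the induction.

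Finally, $\vartheta$ is a constant times $s/N$, and keeping the $s$ longest rows at most doubles the error. ∎

### C. Proof of Theorem 1

Choose $\sigma_1,\dots,\sigma_{M-1}$ small enough for (3), and put $\omega=a^2\delta_0^2/5$. Let $\mathcal Q$ be a net of $\Delta_M$ with mesh $\eta\sqrt\omega/(2M)$, consisting of positive definite matrices.

Apply Lemma 2 with $R=T\supseteq\operatorname{supp}X$ to obtain $Q$ and $U$. Let $Q'\in\mathcal Q$ be nearest to $Q$. Let $U'$ have rows $X_iQ'/\|X_iQ'\|$ on $\operatorname{supp}X$ and zero rows elsewhere.

The largest eigenvalue of $Q$ is at least $1/M$. Applying the spread condition to its eigenvector shows that all but $\omega s$ active rows satisfy $\|X_iQ\|\ge\eta\|X_i\|/M$. For these rows,
$$\|U_i'-U_i\|\le\frac{2\|X_i(Q'-Q)\|}{\|X_iQ\|}\le\sqrt\omega.$$
The remaining active rows differ by at most $2$. Hence $\|U'-U\|_F\le\sqrt{5\omega s}=a\delta_0\sqrt s$. By (5) and Lemma 1(ii),
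$$|\langle U',H\rangle|\le(\beta^{-1}+\delta_0)\mathcal N_T(H)=(1-\delta_0)\mathcal N_T(H).$$

Lemma 3 now applies with $V^\star=XQ'$, $D_0=\sqrt s\mu_x$ and $\epsilon=\|Z\|_F$. Since $\mathcal Q$ is a fixed finite set, the error $e'$ of $V_{Q'}Q'^{-1}$ satisfies a bound of the stated form. The residual of this matrix is at most $a^{-1}\sqrt L\,e'+\|Z\|_F$, and the selected matrix has no larger residual. By Lemma 1(i),
$$\|\hat X^k-X\|_F\le a^{-2}e'+2\|Z\|_F/(a\sqrt L).\qquad∎$$

### D. Proof of Theorem 2

Assume inductively that $J\subseteq\operatorname{supp}X$. The active columns of $S$ are independent by Lemma 1(i), so $r=\operatorname{rank}X_{J^c}$. The loop therefore stops exactly when $J=\operatorname{supp}X$. If $r\ge1$, the profile condition shows that at most $m_r$ active devices remain.

The columns of $\tilde Y$ lie in the span of the active columns of $S$. Thus $\tilde Y=S\tilde X$ for some $\tilde X$ supported in $\operatorname{supp}X$. Also, $\tilde Y=\Pi_JS_{J^c}\tilde X_{J^c}$. Lemma 1(i) yields
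$$\|\tilde X\|\le1/a,\qquad\|\tilde X_{J^c}q\|\ge a\|q\|\quad\text{for all }q.\tag{8}$$

Choose $T\supseteq\operatorname{supp}X$ of size $s$, and $R$ of size $m_r$ with $\operatorname{supp}X\setminus J\subseteq R\subseteq T$. Apply Lemma 2 to $\tilde X$ with its rows in $J$ set to zero. We obtain $Q_0$ such that $V^\star=\tilde XQ_0$ satisfies the subgradient hypothesis of Lemma 3.

For the net point nearest to $Q_0$, Lemma 3 applies with $D_0=1/a$ and $\epsilon=\sqrt L\delta$. At the stated depth, this branch has residual $O(\sqrt L\delta)$. The selected branch has no larger residual, so by Lemma 1(i) it satisfies
$$\|V_Q-\tilde XQ\|_F\le C\delta.$$

Since $\|Q\|_F\ge M^{-1/2}$, (8) shows that some row of $\tilde XQ$ outside $J$ has norm at least $a/\sqrt{Ms}$. Choose $\delta$ so that $2C\delta<a/\sqrt{Ms}$. Then the longest row of $V_Q$ outside $J$ belongs to an active device, which completes the induction.

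There are at most $s$ rounds. Each has $O(s^{(M^2-1)/2})$ branches, and a layer costs $O(NL)$ operations. This gives the stated complexity. ∎

### E. Proof of Theorem 3

Here we write $\ell=\ln(1/p)$, which changes $\ell$ by $o(1)$. Constants denoted by $C$ or $O(\cdot)$ do not depend on $p$, and $o(1)$ refers to $N\to\infty$ with $p$ fixed. Since $c\,\mathcal I(1/e)=c/(2e)<1$, we can fix $\kappa\in(0.9,1)$ such that
$$c\,\mathcal I(1-\kappa+1/e)<1,\qquad 2d(1-\kappa)<\nu^2.$$
Put
$$n=dLM,\quad B=(1+o(1))n\ell,\quad\rho=\frac{1-1/\ell}{cM\ell^2},\quad h^2=\frac1{\rho(1-\rho)B},\quad\theta^2=\frac1{e\rho B}.$$
Then $M\rho B=(1-1/\ell+o(1))s$, and both $h^2$ and $\theta^2$ are $O(1/s)$.

Draw $b$ and $v=h(b-\rho\mathbf 1)$ as in Conjecture W, and let $|b|$ be the weight of $b$. We condition on $\big||b|-\rho B\big|\le B^{2/3}$. This event has probability $1-o(1)$ and implies $\|v\|^2=1+o(1)$. Let $G\in\mathbb R^{n\times B}$ have independent $\mathcal N(0,I-\kappa vv^{\mathsf T})$ rows. We regard its columns $G_i$ as elements of $\mathbb F^{L\times M}$.

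#### 1) The planted instance

Fix $MB$ disjoint sections of $m=\lfloor N/(MB)\rfloor$ devices, and group the sections into $B$ blocks of $M$. In each section, choose one *candidate* uniformly at random.

For each block $i$, draw a Haar unitary matrix $O_i\in\mathbb F^{M\times M}$. Assign its rows, multiplied by independent uniform signs, to the candidates of that block. Write $u_j$ for the row of candidate $j$ and $i(j)$ for its block. With an independent standard Gaussian $E\in\mathbb F^{L\times M}$, set
$$\mathbf s_j=(G_{i(j)}+\theta E)u_j^*,\qquad X_j=b_{i(j)}u_j,\qquad Y=\theta\rho B\,E.\tag{9}$$
All other devices are inactive and receive independent standard Gaussian signatures. The pair $(S,Y)$ can be generated from $G$ without knowing $b$.

We have $X^*X=|b|I$, and $X$ is almost surely in general position. By the uniform law of large numbers for the $O_i$, it is regular with probability $1-o(1)$. Since $\sum_{i(j)=i}u_j^*u_j=I$,
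$$Z=Y-SX=-Gb+\theta(\rho B-|b|)E.$$
Hence $\|Z\|_F^2/(L\|X\|_F^2)$ converges in probability to $d(1-\kappa+\kappa\rho)$, which is less than $\nu^2$ for small $p$.

#### 2) The planted signatures are nearly Gaussian

Let $\mathbb P_1$ be the law of $S$ in (9), and $\mathbb P_0$ the standard Gaussian law.

**Lemma 4.** For every event $\mathcal A$,
$$\mathbb P_1(\mathcal A)\le\sqrt{(1+C/\ell)\,\mathbb P_0(\mathcal A)}+o(1).$$

*Proof.* Fix the $O_i$. All bounds below are uniform in them. Let $\pi$ collect the candidates, the signs and $b$. Let $\Phi$ and $\Psi$ have rows $u_j$ and $v_{i(j)}u_j$ at the candidates, and zero rows elsewhere. Given $\pi$, $S$ is distributed as a standard Gaussian matrix times $\Sigma^{1/2}$, where
$$\Sigma=I-\kappa\Psi\Psi^*+\theta^2\Phi\Phi^*\succeq\tfrac12(1-\kappa)I.$$
Let $\Lambda_\pi$ be its density with respect to $\mathbb P_0$. For a set $J$ of candidates, let $\Lambda_{\pi,J}$ be the corresponding density of $S_J$, and let $\Sigma_J$ be the principal submatrix of $\Sigma$.

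*Step 1: the mean log-density.* Given $\pi$, the mean of $\ln\Lambda_{\pi,J}$ is
$$D_J=\tfrac{dL}2\big(\operatorname{tr}\Sigma_J-|J|-\ln\det\Sigma_J\big).$$
First suppose that all of $J$ is active. Then $\Sigma_J=I-(1-t)X_JX_J^*/|b|$, where $t=1-\kappa(1-\rho)+1/e+o(1)$. The eigenvalues of $X_JX_J^*/|b|$ lie in $[0,1]$ and sum to $|J|/|b|$. Convexity of $\mathcal I$ gives
$$D_J\le dL\,\mathcal I(t)|J|/|b|=\big(c\ell\,\mathcal I(t)+O(1)\big)|J|.$$

Now add an inactive candidate $j$. This raises $\operatorname{tr}\Sigma_J-|J|$ by at most $\theta^2$. It multiplies the determinant by a conditional variance, which is at least $1/(\Sigma^{-1})_{jj}$. From $\Sigma^{-1}\preceq(I-\kappa\Psi\Psi^*)^{-1}$, we obtain $(\Sigma^{-1})_{jj}\le1+C\rho/B$. Thus $D_J$ increases by at most $c\ell/(2e)+O(1)$.

By the choice of $\kappa$, there is $\varepsilon>0$, independent of $p$, such that for small $p$,
$$D_J\le(1-3\varepsilon)\ell|J|\quad\text{for every }J.$$

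*Step 2: truncation.* Put $f=|J|/s$ and $A=I-\Sigma_J^{-1}$. Then $A$ has rank at most $2M$, $\|A\|\le C\min(1,f)$, and
$$\ln\Lambda_{\pi,J}-D_J=\tfrac12\operatorname{tr}\big[A(S_J^*S_J-dL\Sigma_J)\big].$$
Write $S_J=W+\theta E\Phi_J^*$. Here $W$ is a centered Gaussian matrix, independent of $E$, whose covariance is at most the standard one. Condition on an $E$ with $\|E^*E-dLI\|\le L/\ell$, which holds with probability $1-o(1)$. The trace splits into three terms.

- The term quadratic in $E$ is $O(fL/\ell)=O(|J|)$.
- The cross term is a centered Gaussian with variance $O(fL)$.
- The term quadratic in $W$ is a centered Gaussian quadratic form, with operator norm $O(1)$ and squared Frobenius norm $O(fL)$.

By Bernstein's inequality, their sum is at most $C(\sqrt{fLu}+u+|J|)$ with probability at least $1-2e^{-u}$. For $u=\sqrt\ell|J|$, this bound is $O(\ell^{3/4}|J|)$. There are at most $(C\ell^4)^k$ sets of candidates of any size $k\ge s/\ell^2$. Hence, given $\pi$, the event
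$$\Omega_\pi=\{\ln\Lambda_{\pi,J}\le(1-2\varepsilon)\ell|J|\text{ whenever }|J|\ge s/\ell^2\}$$
has probability $1-o(1)$.

*Step 3: the second moment.* Put $\tilde\Lambda=\mathbb E_\pi[1_{\Omega_\pi}\Lambda_\pi]$. Then $\mathbb P_1(\mathcal A)\le\mathbb E_0[1_{\mathcal A}\tilde\Lambda]+o(1)$. By Cauchy–Schwarz, it suffices to prove, for independent $\pi$ and $\pi'$, that
$$\mathbb E_{\pi,\pi'}\mathbb E_0[1_{\Omega_\pi}\Lambda_\pi\Lambda_{\pi'}]\le1+C/\ell+o(1).$$
Let $J$ be the set of their common candidates. Integrating out the columns outside $J$ turns $\Lambda_\pi\Lambda_{\pi'}$ into $\Lambda_{\pi,J}\Lambda_{\pi',J}$.

Suppose that $|J|=k\ge s/\ell^2$. Keeping only the constraint of $\Omega_\pi$ for this $J$ bounds the inner expectation by $e^{(1-2\varepsilon)\ell k}$. Since $\ln m=\ell-O(\ln\ell)$,
$$\mathbb P(|J|=k)\le\binom{MB}{k}m^{-k}\le e^{-(1-\varepsilon)\ell k}.$$
These sizes contribute $o(1)$ in total.

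Suppose next that $|J|<s/\ell^2$. Write $\Sigma_J-I=FDF^*$ with $F=[\Psi_J,\theta\Phi_J]$ and $D=\operatorname{diag}(-\kappa I,I)$. Define $F'$ in the same way from $\pi'$, and put $K=F^*F'$. This $2M\times2M$ matrix is a sum of $|J|$ terms of norm $O(1/s)$, each carrying an independent uniform sign. Both $\|F\|$ and $\|F'\|$ are small, so Gaussian integration gives
$$\mathbb E_0[\Lambda_{\pi,J}\Lambda_{\pi',J}]=\det(I-DKDK^*)^{-dL/2}\le e^{dL\|K\|_F^2}.$$
Over the signs, each real coordinate of $K$ is sub-Gaussian with variance proxy $O(1/(s\ell^2))$. Since $L=O(s\ell)$, the average of the last expression is $1+O(1/\ell)$. ∎

By conditioning and Jensen's inequality, Lemma 4 also holds for events that involve an independent seed.

#### 3) Proof of part (b)

Run the receiver on (9), and compute
$$\hat b_i=\frac1M\sum_{i(j)=i}\langle\hat X_j,u_j\rangle.$$
Round $\hat b$ to $\tilde b\in\{0,1\}^B$. If $\|\hat X-X\|_F\le\|X\|_F/10$, then $\|\hat b-b\|\le\|b\|/10$, and so $\|\tilde b-b\|\le\|b\|/5$. Since $\langle v,b\rangle^2/\|b\|^2\to1-\rho$, for small $p$ we obtain
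$$0<|\tilde b|\le2\rho B,\qquad\langle v,\tilde b\rangle^2\ge0.9\|\tilde b\|^2.\tag{10}$$
If the receiver is reliable with $\mathbb P_0$-probability tending to one, then Lemma 4 shows that (10) holds with probability tending to one.

There are only $e^{O(s\ln\ell)}$ binary vectors $b'$ of weight at most $2\rho B$, whereas $n\ge(1-o(1))cs\ell$. Under either hypothesis of Conjecture W, with high probability all the values $\|Gb'\|^2$ are therefore within 10% of their means given $v$.

Declare a spike if $0<|\tilde b|\le2\rho B$ and $\|G\tilde b\|^2\le n|\tilde b|/2$. Without a spike, the mean for $b'$ is $n|b'|$. With a spike, (10) makes the mean for $b'=\tilde b$ at most $0.19\,n|\tilde b|$. This test has vanishing error, which contradicts Conjecture W. ∎

#### 4) Proof of part (a)

Given the auxiliary randomness in (9), a product with $S$ or $S^*$ can be simulated by $dM$ products with $G$ or $G^{\mathsf T}$. Lemma 5 below therefore shows that (10) has vanishing probability. Hence the receiver is unreliable with $\mathbb P_1$-probability $1-o(1)$. By Lemma 4, it is unreliable with $\mathbb P_0$-probability at least $1-C/\ell-o(1)$, as claimed.

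**Lemma 5.** There is $a_p'>0$ such that, for any algorithm using at most $a_p'N$ products with $G$ or $G^{\mathsf T}$, its unit output vector $q$ satisfies $\langle q,v\rangle^2\le1/4$ with probability $1-o(1)$.

*Proof.* Fix the algorithm's randomness, and treat its output as a final right query. Let $k=\lfloor a_p'N\rfloor+1$ bound the number of queries.

Let $\mathcal V$ and $\mathcal U$ be the spans of the right and left queries so far. We may assume that each new query is a unit vector orthogonal to the corresponding span. After a right query $q$, put $z=P_{\mathcal U^\perp}Gq$ and grant the left query $z/\|z\|$ for free. This maintains $G\mathcal V\subseteq\mathcal U$.

Put $\tau=\|P_{\mathcal V}v\|^2$ and $P=P_{\mathcal V^\perp}$. By induction and Gaussian conditioning, given $v$ and the history, the rows of $G$ in an orthonormal basis of $\mathcal U^\perp$ are independent centered Gaussians with covariance
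$$\Sigma_{\mathcal V}=P-\frac{\kappa}{1-\kappa\tau}Pvv^{\mathsf T}P.$$
Let primes denote updated quantities. A right query reveals
$$z\sim\mathcal N(0,\varsigma^2P_{\mathcal U^\perp}),\qquad\varsigma^2=\frac{1-\kappa\tau'}{1-\kappa\tau}.$$
The new part of the free left response is
$$\xi\sim\mathcal N(\zeta P'v,\Sigma_{\mathcal V'}),\qquad\zeta=-\frac{\kappa\langle v,q\rangle\|z\|}{1-\kappa\tau'}.$$
An ordinary left query reveals such a $\xi$ with $\zeta=0$ and $\mathcal V'=\mathcal V$.

Set $\tau_0=1/(32nh^2)$. It converges to a positive constant of order $1/\ell$, so $\tau_0\le1/4$. Let $j$ be the first round whose query makes $\tau'>\tau_0$. Except with exponentially small probability, every earlier right query satisfies $\big|\|z\|^2-\dim\mathcal U^\perp\big|\le2\tau_0n$. In that case,
$$\sum_{i<j}\zeta_i^2\le4n\tau_0.$$
Round each $\zeta_i$ toward zero to an integer $\alpha_i$. The vector $\alpha$ then has at most $(C+C\sqrt{n/k})^k$ possible values.

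Fix $j$ and $\alpha$. Consider a reference experiment for the first $j-1$ rounds in which

- $v$ has its unconditioned product prior;
- each $z$ is standard Gaussian on $\mathcal U^\perp$;
- $\xi_i=P'(\alpha_iv+g_i)$, with independent standard Gaussian vectors $g_i$.

On the event that the true experiment yields this $j$ and $\alpha$, with the above bounds on $\|z\|$, we bound its density relative to the reference. The prior contributes at most $2$. Each $z$ contributes at most
$$\exp\big[\tfrac12(\varsigma^{-2}-1)(\dim\mathcal U^\perp-\|z\|^2)\big]\le\exp\big(2\tau_0n\langle v,q\rangle^2\big).$$
The two laws of $\xi_i$ differ only along $P'v$. For $w<1$, the density ratio of $\mathcal N(\mu_1,w)$ to $\mathcal N(\mu_0,1)$ is at most $w^{-1/2}e^{(\mu_1-\mu_0)^2/(2(1-w))}$. Here $w\ge(1-\kappa)/2$, and the exponent is at most $1/(2\kappa)$. The total density ratio is therefore at most $2C^ke^{2\tau_0^2n}$.

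In the reference experiment, condition on all the vectors $\alpha_iv+g_i$ and on the independent randomness that generates the $z$'s. The span $\mathcal V$, including the query of round $j$, is then fixed. The coordinates of $v$ are independent, and each lies in an interval of length $h$. Let $\hat v$ be the conditional mean of $v$.

Each $b_i$ is observed through a Gaussian channel with mean separation $h\|\alpha\|$. Let $f_0$ and $f_1$ be its two output densities. Since $h^2\|\alpha\|^2\le1/8$,
$$\mathbb E\|\hat v\|^2=\rho(1-\rho)\int\frac{(f_1-f_0)^2}{\rho f_1+(1-\rho)f_0}\le\rho\big(e^{h^2\|\alpha\|^2}-1\big)\le\frac{C\tau_0}{\ell}\le\frac{\tau_0}{24}.$$
The variables $\hat v_i^2\in[0,h^2]$ are independent, so Chernoff's bound gives
$$\mathbb P(\|\hat v\|^2>\tau_0/4)\le e^{-\tau_0/(8h^2)}.$$
Hoeffding's inequality, applied on a $1/2$-net of the unit sphere of $\mathcal V$, gives
$$\mathbb P\big(\|P_{\mathcal V}(v-\hat v)\|^2>\tau_0/4\big)\le5^ke^{-\tau_0/(8h^2)}.$$
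If $\|P_{\mathcal V}v\|^2>\tau_0$, one of these two events must occur.

Finally, $2\tau_0^2n=\tau_0/(16h^2)$. Summing over $j$ and $\alpha$, the true probability that $\tau$ ever exceeds $\tau_0$ is at most
$$4k\big(C+C\sqrt{n/k}\big)^k e^{-\tau_0/(16h^2)}+o(1).$$
For fixed $p$, $\tau_0/h^2$ grows linearly in $N$. The bound therefore tends to zero if $a_p'$ is small enough. ∎
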